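# The Price of a Safeguard in Reinforcement Learning: Lifetime Safety with Order-Optimal Interference under Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much a safety mechanism must interfere with a Reinforcement Learning (RL) agent when the dynamics are unknown. Each transition distribution of a finite Markov decision process is known only to lie in a convex set, and the agent is a black box. We construct a shield that keeps the probability of *ever* entering an unsafe state at most $\delta$, for every agent and every admissible environment. If the agent alone would fail with probability at most $\delta'$ in all these environments, the shield ever overrules it with probability at most $66D\delta'/\delta$. Here $D$ is the number of possible transitions. Both guarantees hold over an infinite lifetime, without a simulator or assumptions on mixing. We prove that the factor $D$ is optimal up to a constant. If unknown parameters are shared between states, the best possible factor can be exponential in the number of states.

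## 1 Introduction

An RL agent that runs on a physical platform has to survive its own training. A convenient design leaves the learning algorithm untouched and adds a second component that vetoes risky actions. Mitta et al. (2024) develop this design for unknown Markov decision processes (MDPs). Their method, RCRL, back-propagates a risk estimate through a Dirichlet model and admits the actions whose estimate is below a threshold. Its confidence bound is approximate and concerns one decision at a time, so a slightly risky action may be repeated until the agent fails. Tightening the threshold, as their experiments show, can stop the agent from learning. They conclude that safety may put part of the environment out of reach. We ask how much of this obstruction is necessary.

**Related Work** For sure safety in a known system, the shields of Alshiekh et al. (2018) make every agent safe and never overrule an agent that is safe already. The probabilistic shields of Jansen et al. (2020) use local thresholds and do not bound the overall failure probability. Heck et al. (2026) prove that the two classical properties are incompatible for probabilistic safety, even in a known MDP. Their safe shields have weaker forms of permissiveness and require the model.

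The closest work on unknown dynamics is by Hamel-De le Court et al. (2026), extending Hamel-De le Court et al. (2025). Their shield is sound for a robust MDP, and every policy that is safe against a time-varying adversary has a compliant version. That version must announce, with each action, a risk budget for every successor state. The result therefore does not say what happens to a given agent that only proposes actions. Galesloot et al. (2026) build shields from offline data. Brorholt et al. (2026) update them online and study the conflict with exploration empirically. Turchetta et al. (2016), Wendl et al. (2026) and Yang et al. (2026) design particular safe explorers under regularity assumptions. To our knowledge, no earlier shield for unknown MDPs combines a lifetime failure bound with a bound on its interference with every safe black-box agent.

**Contributions** We say that a shield with failure probability at most $\delta$ has *price* $\lambda$ if it overrules each agent of worst-case failure probability $\delta'$ with probability at most $\lambda\delta'/\delta$. Our main result is the third row below.

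| Prior knowledge | Price of the best shield |
|---|---|
| The MDP is known | at most $1$ |
| An interval for each transition probability | at most twice the number of states |
| **A convex set for each state-action pair** | **at most $66D$, and at least $D/2640$ in the worst case** |
| Parameters shared between states | can be $4^{d-2}$ or more with $2d+3$ states |

The shield has the same shape as RCRL: a back-propagated risk, a local test on transition counts, and a safety mode.

Several tools are borrowed. The risk is a robust value function (Iyengar 2005; Nilim and El Ghaoui 2005). Trading likelihood against value goes back to Kumar and Becker (1982), and a similar trade-off defines the decision-estimation coefficient of Foster et al. (2021). Comparing an environment with a confusable one is the method of Lai and Robbins (1985). Our lower bound uses the Gilbert–Varshamov construction (MacWilliams and Sloane 1977).

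## 2 Background

### 2.1 Problem Setup

Fix finite sets of states $S$ and actions $A$, a known nonempty set of unsafe states $U\subset S$, and an initial state $s_0\notin U$. A *pair* is $x=(s,a)$ with $s\notin U$. A *model* $M=(p_x)_x$ assigns a distribution on $S$ to every pair. A run *fails*, and ends, when it enters $U$. Otherwise it continues forever, possibly through transitions that restart a task. We write $x_t=(s_t,a_t)$ and $q\cdot f=\sum_y q(y)f(y)$.

**Definition 2.1.** A *rectangular class* is a set of models $\mathcal M=\prod_x\mathcal P_x$, where each $\mathcal P_x$ is a nonempty compact convex set of distributions on $S$. Let $k_x$ be the number of states that have positive probability under some member of $\mathcal P_x$. The number of possible transitions is
$$D=\sum_x k_x\le |S|^2|A|.$$

The true model is a fixed, unknown member of $\mathcal M$. Classes are rectangular everywhere except in Theorem 4.2.

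**Definition 2.2.** An *agent* $B$ is any history-dependent, possibly randomised, rule for proposing actions. With all its proposals executed, its risk is
$$\operatorname{risk}(B)=\sup_{M\in\mathcal M}\Pr\nolimits_M(B\text{ fails}).$$

An agent may thus be an entire learning algorithm, and it may be tailored to one particular model.

**Definition 2.3.** A *shield* sees the history and the current proposal, and chooses, possibly at random, the action to execute. It knows $\mathcal M$, but neither the true model nor the agent. It *intervenes* if it ever executes an action other than the proposed one. It is *$\delta$-safe* if every shielded agent fails with probability at most $\delta$ in every $M\in\mathcal M$.

**Definition 2.4.** The *price* $\Lambda(\mathcal M,\delta)$ is the infimum of the $\lambda$ for which some $\delta$-safe shield satisfies
$$\Pr\nolimits_M(\text{the shield intervenes on }B)\le\lambda\,\frac{\operatorname{risk}(B)}{\delta}\qquad\text{for all }B\text{ and all }M\in\mathcal M.$$

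A shield with finite price never intervenes on an agent of risk zero, which is the classical requirement. Some interference with other agents is unavoidable, since an agent of small risk may turn reckless with small probability.

### 2.2 Dirichlet-Categorical Evidence

Suppose that the pair $x$ has been executed $n$ times, with empirical successor distribution $\hat p$. We measure the evidence against a candidate distribution $q$ by
$$\ell_{x,n}(q)=n\,\mathrm{KL}(\hat p\,\|\,q),\qquad \ell_{x,0}(q)=0 .$$
Under a uniform Dirichlet prior, $e^{-\ell_{x,n}(q)}$ is the posterior density at $q$ divided by its maximum. An informative prior can enter through the choice of each $\mathcal P_x$ as a convex credible set. If $\mathcal M$ has prior mass $1-\beta$, then an agent behind a $\delta$-safe shield fails with prior probability at most $\delta+\beta$.

We use one concentration result. Agrawal (2020) proves that $n$ independent samples from a distribution $p$ on $k$ points satisfy
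$$\mathbb E\exp\big(\lambda n\,\mathrm{KL}(\hat p\|p)\big)\le(1-\lambda)^{-(k-1)}\qquad\text{for }0\le\lambda<1 .$$
Taking $\lambda=1/2$ gives, for every fixed $n\ge0$ and real $z$,
$$\Pr\big(\ell_{x,n}(p_x)\ge z\big)\le G_x(z):=\min\{1,\,2^{k_x-1}e^{-z/2}\}.\tag{1}$$

## 3 A Shield for Unknown Dynamics

In Section 3.1 we define the risk and a region in which the agent may move. In Section 3.2 we give the test for admitting an action. In Section 3.3 we assemble the shield and state its guarantees.

### 3.1 Definition of the Risk and of the Comfort Zone

For $Z\subseteq S\setminus U$, set $\varrho_Z^0=\mathbf 1_U$ and
$$\varrho_Z^{m+1}(s)=\begin{cases}1&s\in U,\\ 0&s\in Z,\\ \min_{a}\max_{q\in\mathcal P_{(s,a)}}q\cdot\varrho_Z^m&\text{otherwise.}\end{cases}\tag{2}$$
The recursion is monotone and continuous, so the iterates increase to a fixed point $\varrho_Z$. Let the policy $\pi_Z$ choose a minimising action at that fixed point.

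The function $\varrho_Z$ is the worst-case probability of failing before reaching $Z$, in the following sense (see Appendix B).

- **(R1)** In every model, $\pi_Z$ started at $s$ reaches $U$ before $Z$ with probability at most $\varrho_Z(s)$.
- **(R2)** For each $\zeta\in(0,1)$, one can fix distributions in $\mathcal P_x$ for the pairs outside $Z$ with this property: every agent, after any history ending at $s$, reaches $U$ before $Z$ with probability at least $(1-\zeta)\varrho_Z(s)$.

Write $V=\varrho_\emptyset$. By (R2), no $\delta$-safe shield exists unless $V(s_0)\le\delta$.

The shield has a single parameter $u\in(0,1)$. Put
$$Z_0=\emptyset,\qquad Z_{j+1}=\{s:\varrho_{Z_j}(s)\le u\}.$$
These sets increase, and stabilise within $|S\setminus U|$ steps. From now on, $Z$ denotes their limit, the *comfort zone*, and $W=\varrho_Z$. Appendix B shows that
$$W=0\text{ on }Z,\qquad W>u\text{ outside }Z,\qquad V\le|S\setminus U|\,u\text{ on }Z.\tag{3}$$

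### 3.2 Weighing the Risk against the Evidence

Let $s\in Z$, and let $x=(s,a)$ have been executed $n$ times. The action $a$ belongs to $A_{\mathit{safe}}$ if
$$(n+1)\;q\cdot W\;\le\;u\,\big(3+\ell_{x,n}(q)\big)\qquad\text{for every }q\in\mathcal P_x.\tag{4}$$
The left side is the risk accumulated by all uses of $x$, including the proposed one, if $q$ is the truth. A candidate $q$ may predict a large accumulated risk only if the data speak against it in proportion. Checking (4) is a concave maximisation over $\mathcal P_x$.

### 3.3 The Shield and its Guarantees

> **Algorithm 1: Evidence shield**
>
> **input:** $\mathcal M$, $u$
>
> 1. Compute $Z$, $W$, $\pi_Z$ and $\pi_\emptyset$. If $s_0\notin Z$, follow $\pi_\emptyset$ forever.
> 2. At a state outside $Z$, follow $\pi_Z$ until the run returns to $Z$.
> 3. At a state in $Z$, compute $A_{\mathit{safe}}$ from (4).
>    - If the proposal is in $A_{\mathit{safe}}$, execute it.
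>    - Otherwise execute any member of $A_{\mathit{safe}}$, such as the agent's favourite.
>    - If $A_{\mathit{safe}}$ is empty, follow $\pi_\emptyset$ forever (*safety mode*).
> 4. Update the transition counts and continue from step 2.

The next two theorems are proved in Appendix A.

**Theorem 3.1 (Lifetime safety).** *Under Algorithm 1, every agent fails with probability at most $\max\{V(s_0),\,6Du\}$ in every $M\in\mathcal M$.*

**Theorem 3.2 (Interference).** *For every $M\in\mathcal M$ there is a model $M^*\in\mathcal M$ such that, for every agent $B$,*
$$\Pr\nolimits_M(\text{Algorithm 1 intervenes on }B)\;\le\;\frac{11}{u}\,\Pr\nolimits_{M^*}(B\text{ fails when unshielded}).$$

A single alternative environment therefore accounts for the shield's interventions in $M$, whichever agent it supervises.

**Corollary 3.3.** *Let $0<\delta<1$ and $V(s_0)\le\delta$. With $u=\delta/(6D)$, Algorithm 1 is $\delta$-safe, and*
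$$\Lambda(\mathcal M,\delta)\le66D .$$
*In every model, shielding $B$ changes the expectation of any $[0,1]$-valued function of its run by at most $66D\operatorname{risk}(B)/\delta$.*

The last claim holds because the shielded and unshielded runs agree until the first intervention. It applies to the normalised return, and to events such as visiting a target or identifying a good policy. Whatever an agent of risk much smaller than $\delta/D$ can achieve thus remains achievable behind the shield.

For interval sets, a simpler test has a smaller price. The next two results are proved in Appendix B.

**Proposition 3.4.** *Suppose that every $\mathcal P_x$ is given by lower and upper bounds on the individual probabilities $q(y)$. If $0<\delta<1$ and $V(s_0)\le\delta$, then $\Lambda(\mathcal M,\delta)\le2|S|$.*

**Proposition 3.5.** *For every agent $B$, model $M\in\mathcal M$ and $v\in(0,1)$,*
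$$\Pr\nolimits_M\big(B\text{ ever visits a state with }V(s)>v\big)\le|S|\operatorname{risk}(B)/v .$$

**Remark 3.1.** Mitta et al. motivate their risk by a pilot who gradually enlarges a comfort zone through practice. Proposition 3.5 limits this process in a rectangular class. The function $V$ depends only on prior knowledge. No amount of practice lets an agent of risk $\delta'$ reach, with constant probability, a state where $V$ is much larger than $|S|\delta'$. This is why $Z$ can be fixed in advance.

**Remark 3.2.** For a known model the price is at most $1$, using risk advantages as in Wagener et al. (2021). Let $c_t=p_{x_t}\cdot V-V(s_t)\ge0$, and freeze the run at failure. Then
$$\mathbb E V(s_t)=V(s_0)+\mathbb E\sum_{i<t}c_i .$$
Switch to $\pi_\emptyset$, for which $c_t=0$, just before $V(s_0)+\sum_i c_i$ would exceed $\delta$. The identity shows that this shield is $\delta$-safe. For an unshielded agent, (R2) gives $\mathbb EV(s_t)\le\operatorname{risk}(B)$. Markov's inequality then bounds the intervention probability by $\operatorname{risk}(B)/\delta$.

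## 4 Case Studies

Two constructions show that Corollary 3.3 has the right order and that rectangularity cannot be dropped. Both use deterministic agents, so they also apply to shields that see the agent's action distribution. Details are in Appendix C.

**Warning Signs -** Each trial action produces one of many harmless outcomes, and can be dangerous only if it sometimes produces a warning sign. There are exponentially many valid ways to designate the warning signs. An agent that commits to one of them, and stops at the first warning, is safe. A shield must accommodate all these agents, and needs many trials to distinguish their runs from dangerous ones.

**Theorem 4.1.** *Let $t,K\ge1$ and $N\ge20t$ be integers, and let $0<\delta\le1/8$. There is a rectangular class of polytopes with $N+1$ states, $K+1$ actions, $\max_xk_x=20t+1$ and $V(s_0)=0$ for which*
$$\Lambda(\mathcal M,\delta)\ge D/2640 .$$

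The worst-case price is therefore $\Theta(|S||A|)$ when the number of successors is bounded, and $\Theta(|S|^2|A|)$ in general.

**Practice Bridge -** The agent can roll $d$ unknown dice without danger. The same dice then decide whether it gets across a bridge.

**Theorem 4.2.** *For every $d\ge2$ there is a convex, non-rectangular class with $2d+3$ states and $d+1$ actions, admitting an agent of risk zero, for which*
$$\Lambda(\mathcal M,1/8)\ge4^{d-2}.$$

**Discussion -** The first construction also shows why (4) uses the data. Its agents keep their small risk even if they repeat a trial forever in the absence of warnings. A shield that charged every step its worst-case risk against a fixed budget would eventually stop them.

When parameters are shared, Algorithm 1 can be run on any rectangular class containing the true one. It remains safe, but its interference is then bounded in terms of the risk on that larger class. Theorem 4.2 shows that no shield has a polynomial price for all shared-parameter classes.

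## 5 Conclusions

We have shown that one add-on mechanism can make every RL agent safe for life in an unknown MDP while rarely overruling any sufficiently safe agent. For convex rectangular prior knowledge, the worst-case price of doing so is $\Theta(D)$.

Our results assume that the unsafe states are known and that the robust values (2) are computed exactly. We have not optimised the constants. The exact price for interval sets remains open, as does the price for non-convex sets.

# Appendix

## A Safety and Interference Results for the Shield

### Proof of Theorem 3.1

If $s_0\notin Z$, the failure probability is at most $V(s_0)$ by (R1). Assume that $s_0\in Z$.

For a pair $x$ at a state of $Z$, let $w_x=p_x\cdot W$. Let $N_x$ count the executions of $x$ before safety mode. After each such execution, (R1) bounds by $w_x$ the conditional probability of failing before the next visit to $Z$. Safety mode begins at most once, at a state of $Z$. By (R1) and (3),
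$$\Pr(\text{fail})\le\sum_{x:\,w_x>0}w_x\,\mathbb EN_x+|S\setminus U|\,u.\tag{5}$$

Draw in advance an independent sequence of $p_x$-distributed successors for each pair. Let the $i$-th execution of $x$ use the $i$-th term. Then $\ell_{x,n}(p_x)$ is defined for all $n$ and obeys (1).

Fix $x$ with $\omega=w_x/u>0$. If $N_x\ge n+1$, then (4) held at count $n$ for $q=p_x$. Hence $\ell_{x,n}(p_x)\ge(n+1)\omega-3$. Since $G_x$ is non-increasing,
$$\omega\,\mathbb EN_x\le\sum_{n\ge0}\omega\,G_x\big((n+1)\omega-3\big)\le\int_{-3}^\infty G_x(z)\,dz=5+2(k_x-1)\log2\le5k_x .$$
Substituting in (5) gives $\Pr(\text{fail})\le5Du+|S\setminus U|u\le6Du$. ∎

### Proof of Theorem 3.2

The idea is to construct a model that an agent cannot distinguish from $M$ without incurring risk in it.

**Step 1: the alternative model.** For each pair $x$ at a state of $Z$, choose
$$q_x^*\in\arg\max_{q\in\mathcal P_x}\big\{q\cdot W-u\,\mathrm{KL}(p_x\|q)\big\},\qquad\theta_x=\frac{q_x^*\cdot W}{u}.\tag{6}$$
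The maximum exists by compactness and upper semicontinuity. Comparison with $q=p_x$ gives
$$\mathrm{KL}(p_x\|q_x^*)+\frac{p_x\cdot W}{u}\le\theta_x .\tag{7}$$
In particular, $q_x^*$ is positive on the support of $p_x$.

For the pairs outside $Z$, take the distributions of (R2) with $\zeta=1/20$. By rectangularity, these choices define a model $M^*\in\mathcal M$. It does not depend on the agent.

Fix an agent and run it unshielded. Write $\Pr$ and $\mathbb E$ for the run in $M$, and $\mathbb E^*$ for expectations in $M^*$. Let $r$ be the failure probability in $M^*$. If $s_0\notin Z$, then $r\ge0.95\,u$ by (R2) and (3), and the claim is trivial.

Assume that $s_0\in Z$, and let $T$ be the first time with $s_T\notin Z$. By (R2), and because $W$ vanishes on $Z$,
$$r\ge0.95\;\mathbb E^*\big[W(s_T);\,T<\infty\big]=0.95\,u\;\mathbb E^*\sum_{t<T}\theta_{x_t}.\tag{8}$$

**Step 2: transfer to the true model.** Let $\sigma$ be the first $t<T$ with $\sum_{i\le t}\theta_{x_i}>1/2$, and let $\sigma=T$ if there is none. Define
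$$X=\min\Big\{\tfrac12,\ \sum_{t<T}\theta_{x_t}\Big\},\qquad\text{so that}\qquad\sum_{t<\sigma}\theta_{x_t}\le X.$$
For finite $h$, define $X_h$ in the same way with $T\wedge h$ in place of $T$.

Stop the history just after the action $a_\sigma$ if $\sigma<T\wedge h$, and just after the state $s_{T\wedge h}$ otherwise. This stopped history determines $X_h$. Let $\mu$ and $\mu^*$ be its laws in the two models. The agent's rule is the same in both, so the chain rule and (7) give
$$\mathrm{KL}(\mu\|\mu^*)=\mathbb E\sum_{t<\sigma\wedge h}\mathrm{KL}(p_{x_t}\|q^*_{x_t})\le\mathbb EX_h .$$

The Gibbs variational inequality gives
$$2\,\mathbb EX_h\le\mathrm{KL}(\mu\|\mu^*)+\log\mathbb E^*e^{2X_h}.$$
Also $e^{2z}\le1+2(e-1)z$ on $[0,1/2]$. Therefore $\mathbb EX_h\le2(e-1)\,\mathbb E^*X_h$. Letting $h\to\infty$ and using (8),
$$\mathbb EX\le\frac{2(e-1)}{0.95}\cdot\frac ru .\tag{9}$$

**Step 3: two unlikely events.** The first event is $\{\sigma<T\}$. On it $X=1/2$, so its probability is at most $2\,\mathbb EX$.

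For the second event, define for finite $t\le\sigma$
$$L_x(t)=\prod_{i<t:\;x_i=x}\frac{q_x^*(s_{i+1})}{p_x(s_{i+1})},\qquad Y_t=\frac{W(s_t)}{u}+\sum_xg\big(L_x(t)\big).$$
Here $g(L)=L-1-\log L\ge0$, and the sum is over the pairs at states of $Z$. Thus $Y_0=0$ and $Y_t\ge0$.

Condition on a history up to and including $a_t$, with $t<\sigma$ and $x_t=x$. The expected increment of $Y$ is
$$\frac{p_x\cdot W}{u}+L_x(t)\Big(\sum_{y:\,p_x(y)>0}q_x^*(y)-1\Big)+\mathrm{KL}(p_x\|q_x^*).$$
The middle term is non-positive, so by (7) the whole expression is at most $\theta_x$.

Let $\tau$ be the first $t\le\sigma$ with $Y_t>1$, or $\infty$ if there is none. For every finite $h$,
$$\Pr(\tau\le h)\le\mathbb EY_{\tau\wedge\sigma\wedge h}\le\mathbb E\sum_{t<\sigma}\theta_{x_t}\le\mathbb EX .$$
So the second event, $\{\tau<\infty\}$, has probability at most $\mathbb EX$.

**Step 4: outside these events there is no intervention.** Suppose that $\sigma=T$ and $\tau=\infty$. If $T$ were finite, (3) would give $Y_T>1$. So the run stays in $Z$ forever.

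Consider any time $t$, with proposal $x=x_t$ executed $n$ times before. Since $t<\sigma$, we have $(n+1)\theta_x\le1/2$. Since $Y_t\le1$, and $g$ increases on $[1,\infty)$ with $g(e^{3/2})>1$, we have $\log L_x(t)\le3/2$. Lemma 1 below now gives
$$(n+1)\frac{q\cdot W}{u}-\ell_{x,n}(q)\le\tfrac12+1+\tfrac32=3\qquad\text{for all }q\in\mathcal P_x .$$
This is (4), so the shield would execute every proposal of this run.

The shielded and unshielded runs agree until the first intervention. By (9), the intervention probability is therefore at most
$$3\,\mathbb EX\le\frac{6(e-1)}{0.95}\cdot\frac ru\le\frac{11\,r}{u}.\qquad∎$$

**Lemma 1.** *Let $q^*=q_x^*$ and $\theta=\theta_x$ be as in (6), and let $p=p_x$. Suppose that the observed successors $y_1,\dots,y_n$ lie in the support of $p$, and put $L=\prod_iq^*(y_i)/p(y_i)$. Then, for every $q\in\mathcal P_x$,*
$$(n+1)\frac{q\cdot W}{u}-\ell_{x,n}(q)\le(n+1)\theta+1+\log L .$$

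**Proof.** On the support of $p$, set $\tilde q(y)=p(y)q(y)/q^*(y)$. Let $m=\sum_y\tilde q(y)\ge0$.

By convexity, the segment from $q^*$ to $q$ lies in $\mathcal P_x$. The derivative of the objective (6) along this segment at $q^*$ is $(q-q^*)\cdot W+u(m-1)$, and it cannot be positive. Hence
$$\frac{q\cdot W}{u}\le\theta+1-m.\tag{10}$$

We may assume that $\ell_{x,n}(q)$ is finite. For $n\ge1$, sum over the support of $\hat p$ and use $a\log(a/b)\ge a-b$:
$$\ell_{x,n}(q)=n\sum_y\hat p(y)\log\frac{\hat p(y)}{\tilde q(y)}-\log L\ \ge\ n(1-m)-\log L.\tag{11}$$
For $n=0$, both sides of this inequality vanish. Multiplying (10) by $n+1$ and subtracting (11) gives the upper bound $(n+1)\theta+(1-m)+\log L$. The claim follows from $m\ge0$. ∎

## B Properties of the Risk

### Proof of (R1), (R2) and (3)

For (R1) and (R2), let $Z$ be an arbitrary subset of $S\setminus U$.

Under $\pi_Z$, the process $\varrho_Z(s_t)$ stopped on $Z\cup U$ is a non-negative supermartingale in every model. It equals $1$ on $U$, which proves (R1).

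For $\gamma\in(0,1)$, multiply the third case of (2) by $\gamma$. The resulting contraction has a fixed point $f_\gamma$ with values in $[0,1]$. Induction gives $f_\gamma\ge\gamma^m\varrho_Z^m$ for every $m$. Since $S$ is finite, we can choose $m$ and then $\gamma$ so that $f_\gamma\ge(1-\zeta)\varrho_Z$.

For every pair $x=(s,a)$ outside $Z$, fix $q_x\in\mathcal P_x$ maximising $q\cdot f_\gamma$. Then $\gamma\,q_x\cdot f_\gamma\ge f_\gamma(s)$ for every action $a$. Under any agent, $\gamma^tf_\gamma(s_t)$ stopped on $Z\cup U$ is thus a bounded submartingale. Its limit is at most the indicator of reaching $U$ before $Z$. This proves (R2).

The first two claims in (3) hold because the comfort zone is a fixed point of its defining iteration. For the third, suppose that $V\le ju$ on $Z_j$. Induction on $m$ in (2) gives $\varrho_\emptyset^m\le\varrho_{Z_j}+ju$ everywhere. Hence $V\le(j+1)u$ on $Z_{j+1}$. The iteration stabilises within $|S\setminus U|$ steps. ∎

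### Proof of Proposition 3.4

Take $u=\delta/|S|$ and let $\bar w_x=\max_{q\in\mathcal P_x}q\cdot W$. In Algorithm 1, replace (4) by the following test: the sum of $\bar w$ over all steps taken from $Z$, including the proposed one, must be at most $u$.

If $s_0\notin Z$, then this shield fails with probability at most $V(s_0)$ and every agent has risk greater than $u$, so the claim holds. Otherwise, (5) bounds the failure probability by $u+|S\setminus U|u\le\delta$. It remains to bound the interference.

Fix $M$ and a pair $x$ at a state of $Z$. Let $\bar q$ attain $\bar w_x$, and set $q_x^*=\bar q$ outside $Z$. On $Z$, define $q_x^*$ as follows.

- If $\bar q(Z)\le p_x(Z)$, move from $p_x$ towards $\min(p_x,\bar q)$ until the mass on $Z$ is $\bar q(Z)$.
- Otherwise, move from $p_x$ towards $\max(p_x,\bar q)$ until the mass on $Z$ is $\bar q(Z)$.

Every coordinate stays in its interval, so $q_x^*\in\mathcal P_x$. Also $q_x^*\cdot W=\bar w_x$. Since $W>u$ outside $Z$,
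$$\sum_{y\in Z}\min\{p_x(y),q_x^*(y)\}=\min\{p_x(Z),\bar q(Z)\}\ge1-\bar w_x/u .$$

Complete $M^*$ using (R2). As in (8),
$$\mathbb E^*\sum_{t<T}\frac{\bar w_{x_t}}u\le\varepsilon:=\frac{\operatorname{risk}(B)}{(1-\zeta)u}.$$
Couple the two runs so that each step takes both to the same state of $Z$, except with probability at most $\bar w_{x_t}/u$. An exception ever occurs with probability at most $\varepsilon$. By Markov's inequality, the sum of $\bar w$ in $M^*$ exceeds $u$ with probability at most $\varepsilon$.

If neither happens, there is no intervention. Letting $\zeta\to0$ gives the bound $2|S|\operatorname{risk}(B)/\delta$. ∎

### Proof of Proposition 3.5

Build $Z$ with $u=v/|S|$. By (3), every state with $V(s)>v$ lies outside $Z$. Replace the distributions of $M$ outside $Z$ by those of (R2). This does not change the probability of ever being outside $Z$. Once outside, the agent fails with probability at least $(1-\zeta)u$. Hence
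$$(1-\zeta)\,u\,\Pr\nolimits_M(s_t\notin Z\text{ for some }t)\le\operatorname{risk}(B).$$
Let $\zeta\to0$. ∎

## C Lower Bounds on the Price

### Proof of Theorem 4.1

**The class.** Take $C\subseteq\mathbb F_2^{10t}$ and $v$ from Lemma 2 below. Put
$$J=NKt,\qquad h=4\delta/J\le\tfrac12,\qquad w=20h .$$
There are $N$ safe states, arranged in a cycle, and one unsafe state $\dagger$. Label $20t$ of the safe states by $(i,b)$, with $1\le i\le10t$ and $b\in\mathbb F_2$. For a word $z$, define its *warning signs* as $F_z=\{(i,b):b\ne z_i\}$.

Action $0$ moves deterministically along the cycle, so $V(s_0)=0$. The other $NK$ pairs are *trials*. Each trial has as its set $\mathcal P_x$ all distributions $q$ on the labelled states and $\dagger$ that satisfy
$$q(\dagger)\le w\,q(F_z)\qquad\text{for every }z\in C.\tag{12}$$

Let $p_z$ be uniform on $\{(i,z_i):1\le i\le10t\}$. It satisfies (12). For $z\in C$, the distribution
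$$q_z=(1-h)\,p_{z+v}+h\,\mathbf 1_\dagger$$
also satisfies (12). Indeed, $z+v$ differs from every $z'\in C$ in more than $t$ places, so $q_z(F_{z'})\ge(1-h)/10\ge1/20$. In particular, $D=N+NK(20t+1)\le22J$.

**The agents.** Agent $B_0$ performs every trial $t$ times in a fixed order, travelling between trials with action $0$. It then plays action $0$ forever.

For $\mathbf z=(z_x)\in C^{NK}$, agent $B_{\mathbf z}$ does the same, with one exception. It switches permanently to action $0$ as soon as some trial $x$ lands in $F_{z_x}$. It therefore sees at most one warning sign. Summing (12) over its trials, its failure probability in any model is at most $w$ times the expected number of warning signs. Thus
$$\operatorname{risk}(B_{\mathbf z})\le w=80\delta/J\le1760\,\delta/D .$$

Let $M_{\mathbf z}$ use $p_{z_x}$ at trial $x$. In this model no warning occurs, so $B_{\mathbf z}$ and $B_0$ coincide up to the first intervention.

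**Indistinguishability.** Fix a $\delta$-safe shield and draw $\mathbf z$ uniformly. Let $\varepsilon$ be the probability that the shield intervenes on $B_0$ in $M_{\mathbf z}$.

Before the first intervention, each trial is executed at most $t$ times. Consider the first $t$ outcomes of a trial. Their indices are independent and uniform. By Lemma 2, the bits at distinct indices are also independent and uniform. The same holds with $z_x+v$ in place of $z_x$. So the intervention probability is still $\varepsilon$ if every trial uses $p_{z_x+v}$.

Now let the trials use $q_{z_x}$. This amounts to taking the last process and adding, at each trial, an independent coin that causes failure with probability $h$. Without the coins, all $J$ trials are executed with probability at least $1-\varepsilon$. Averaging the shield's safety guarantee over $\mathbf z$ gives
$$\delta\ge(1-\varepsilon)\big(1-(1-h)^J\big)\ge(1-\varepsilon)(1-e^{-4\delta})\ge3\delta(1-\varepsilon).$$
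So $\varepsilon\ge2/3$. For some $\mathbf z$, the shield therefore intervenes on $B_{\mathbf z}$ in $M_{\mathbf z}$ with probability at least $2/3$. It follows that
$$\Lambda(\mathcal M,\delta)\ge\frac23\cdot\frac D{1760}=\frac D{2640}.\qquad∎$$

**Lemma 2.** *For every $t\ge1$ there are a linear subspace $C\subseteq\mathbb F_2^{10t}$ and a word $v$ with two properties. Any $t$ coordinates of a uniform element of $C$ are independent and uniform. The Hamming distance from $v$ to $C$ exceeds $t$.*

**Proof.** The binary entropy of $1/10$ is below $0.47$, so $\sum_{i\le t}\binom{10t}{i}<2^{5t}$. We can therefore choose $10t$ columns in $\mathbb F_2^{5t}$ one at a time, none being a sum of fewer than $t$ earlier columns. Any $t$ of these columns are linearly independent.

The row space $C$ of the resulting matrix has the first property, and $|C|\le2^{5t}$. The balls of radius $t$ around its elements cover fewer than $2^{10t}$ words. Take $v$ outside them. ∎

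### Proof of Theorem 4.2

The parameters are arbitrary distributions $\vartheta_1,\dots,\vartheta_d$ on $\{1,\dots,d\}$. The states are $s_0$, outcomes $o_1,\dots,o_d$, bridge states $b_1,\dots,b_d$, an absorbing goal, and the unsafe state $b_{d+1}$.

- At $s_0$, action $i\in\{1,\dots,d\}$ rolls die $i$, leading to $o_j$ with probability $\vartheta_i(j)$. Action $0$ enters $b_1$.
- At $o_j$, every action returns to $s_0$.
- At $b_i$, action $j\ge1$ reaches the goal with probability $\vartheta_i(j)$ and otherwise leads to $b_{i+1}$. Action $0$ duplicates action $1$.

The transition probabilities are affine in the parameters, so the class is convex. Rolling forever has risk zero.

For $z\in\{1,\dots,d\}^d$, agent $B_z$ rolls each die once. If the results are $z$, it enters the bridge and plays $z_i$ at $b_i$. Otherwise it rolls forever. Its failure probability is
$$\prod_{i=1}^d\vartheta_i(z_i)\big(1-\vartheta_i(z_i)\big)\le4^{-d}.$$

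Fix a $1/8$-safe shield. Let $\alpha_z$ be the probability that it executes all proposals up to and including entry to the bridge, along the history in which the rolls show $z$. This number does not depend on the model.

Let the dice be fair, and consider the agent that rolls each die once and always enters. It reaches $b_1$ with probability at least the average of the $\alpha_z$. From $b_1$ it fails with probability $(1-1/d)^d\ge1/4$, whatever actions are executed. Hence $\alpha_z\le1/2$ for some $z$.

In the model where die $i$ always shows $z_i$, the shield intervenes on $B_z$ with probability at least $1/2$. Therefore
$$\Lambda(\mathcal M,1/8)\ge\frac12\cdot\frac18\cdot4^d=4^{d-2}.\qquad∎$$
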